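# Minimax estimation based on negatively associated data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the information carried by a negatively associated sample. The empirical measure of a random half of the sample has Gaussian concentration for all monotone Lipschitz functionals. Conversely, a sample from any random measure with this concentration can be made negatively associated by moving a small fraction of its points to two corners of the sample space. From this we obtain minimax and adaptive rates for a size-biased density on $[0,1]^d$ over Besov balls. They are polynomially slower than for independent data. On a Hölder ball of order $s$, the pointwise rate is $n^{-s/(2s+2d)}$ and the $L^2$ rate is $n^{-s/(2s+d+1)}$. For $d\ge2$ the $L^p$ rates have three zones instead of two.

**Keywords:** Negative association; Comparison of experiments; Density estimation; Minimax risk; Wavelets

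## 1 Introduction

Observed data are often both biased and dependent. Let $Y_1,\dots,Y_n$ be negatively associated (NA) random vectors in $S=[0,1]^d$ with the common density
$$g(y)=\frac{\omega(y)f(y)}{\mu},\qquad \mu=\int\omega f. \tag{1}$$
The biasing function $\omega$ is known and measurable, with $0<\omega_0\le\omega\le\omega_1<\infty$. The density $f$ is to be estimated.

For independent data, wavelet estimators in this model were studied by Ramírez and Vidakovic [19], Chesneau [7] and Shirazi and Doosti [21]. The benchmark rates over Besov balls are those of Donoho et al. [10] for $L^p$ risk and of Cai [6] for pointwise risk. Liu and Xu [16] considered NA samples. Guo and Kou [12] stated that, for $d=1$ and nonincreasing $\omega$, the pointwise rate for independent data remains valid under negative association.

The available tools do not show what negative association really permits. Shao's comparison theorem [20] controls sums of monotone functions, and wavelets are not monotone. Concentration of nonlinear statistics is known under stronger forms of negative dependence [11, 17]. We know of no earlier minimax lower bound that exploits negative association.

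In this paper we first show that observing an NA sample is essentially the same as observing one concentrated random measure, whatever the model and the loss (Theorem 1). We then use both directions of this result to find the minimax rates in model (1) in every dimension (Theorem 2) and the exact cost of adaptation (Theorem 3). No monotonicity or smoothness of $\omega$ is needed. In particular, no estimator attains the rate stated in [12].

### 1.1 Negative association and wavelets

We order $S$ coordinatewise and write $\mathbf 0,\mathbf 1$ for its least and greatest points. *Increasing* means Borel and nondecreasing in each coordinate. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, of the resolution level and of the law of the sample. We write $A\sim B$ if also $B\lesssim A$.

**Definition 1.1** ([13, 14]) The vectors $Y_1,\dots,Y_n$ are NA if
$$\operatorname{Cov}\big(\phi_1(Y_i,i\in I),\ \phi_2(Y_i,i\in J)\big)\le0$$
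for all disjoint $I,J$ and all increasing $\phi_1,\phi_2$. If each $Y_i$ has law $P$, they form an *NA sample from $P$*.

A variable $Z$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. These constants add under sums, whatever the dependence. Let $\mathcal M$ be the set of probability measures on $S$, write $Q\phi=\int\phi\,dQ$, and put
$$D(Q,Q')=\sup\{Q\phi-Q'\phi:\ \phi:S\to[0,1]\text{ increasing}\}\in[0,1].$$

**Definition 1.2** A measurable $\Lambda:\mathcal M\to\mathbb R$ is *regular* if $\Lambda(Q)-\Lambda(Q')\le D(Q,Q')$ for all $Q,Q'$. A random $Q\in\mathcal M$ is *$\sigma$-concentrated* if $\Lambda(Q)$ is $\sigma$-sub-Gaussian for every regular $\Lambda$.

Thus a regular functional is increasing for the stochastic order and 1-Lipschitz in total variation.

Let $1\le r,q\le\infty$, let $m$ be an integer with $d/r<s<m$, and put $\nu=s-d/r$. With $w_m$ the modulus of smoothness of order $m$ on $\mathbb R^d$, the Besov norm is
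$$\|f\|_{B^s_{r,q}}=\|f\|_r+\big\|\big(2^{js}w_m(f,2^{-j})_r\big)_{j\ge0}\big\|_{\ell^q}.$$
Let $\mathcal F$ be the set of densities supported in $S$ with $\|f\|_{B^s_{r,q}}\le H$. They are continuous and uniformly bounded. We fix a density $f_0\in C^\infty(\mathbb R^d)$, supported in $S$ and positive in its interior, and assume $H>\|f_0\|_{B^s_{r,q}}$.

We use Alpert's wavelets [2], orthogonalized with respect to a weight as in [18]. Let $V_j$ consist of the functions on $S$ that are polynomials of degree less than $m$ on each cube of the dyadic partition of side $2^{-j}$. In $L^2(\omega\,dy)$, put $W_0=V_1$ and $W_j=V_{j+1}\ominus V_j$ for $j\ge1$.

Each $W_j$ has an orthogonal basis $(\psi_{j,k})_k$ with $\int\psi_{j,k}^2\omega=2^{-jd}$. Every $\psi_{j,k}$ lives on one cube of side $2^{-j}$, and each cube carries a bounded number of them. By equivalence of norms on polynomials,
$$|\psi_{j,k}|\lesssim1,\qquad |\nabla\psi_{j,k}|\lesssim2^j\quad\text{on each dyadic cube of side }2^{-j-1}. \tag{2}$$
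For a vector $x=(x_k)$ at level $j$, put $\Psi_jx=2^{jd}\sum_kx_k\psi_{j,k}$ and $|x|_u=2^{jd(1-1/u)}\|x\|_u$. Then, for $1\le p,u\le\infty$,
$$\|\Psi_jx\|_p\lesssim|x|_p\lesssim2^{jd(1/u-1/p)_+}|x|_u. \tag{3}$$

**Lemma 1.1** *Let $f\in\mathcal F$, $h=f/\mu$ and $\beta_{j,k}=\mathbb E\psi_{j,k}(Y_1)$. Then $h=\sum_{j\ge0}\Psi_j\beta_j$ uniformly on $S$, and $|\beta_j|_r\le C_02^{-js}$ for a constant $C_0$.*

*Proof* Since $\beta_{j,k}=\int h\psi_{j,k}\omega$, the partial sums are the projections of $h$ onto the spaces $V_j$. These projections are uniformly bounded in the supremum norm, so they converge uniformly to the continuous function $h$. Whitney's theorem (see [8]) gives $h_j\in V_j$ with $\|h-h_j\|_r\lesssim w_m(h,2^{-j})_r\lesssim2^{-js}$. For $j\ge1$, apply Hölder's inequality to $\beta_{j,k}=\int(h-h_j)\psi_{j,k}\omega$. The case $j=0$ follows from (2). □

For an integer $l$, the *layer* $A_{j,l}$ is the set of $k$ such that the cube of $\psi_{j,k}$ has lower corner $2^{-j}z$ with $z_1+\dots+z_d=l$. Level $j$ has at most $d2^j$ layers.

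### 1.2 Wavelet estimators and theorems

Let $n\ge2$ and $n'=\lfloor n/2\rfloor$. Take fair coins $\alpha_i\in\{0,1\}$, independent of each other and of the data. The *half-sample measure* is
$$Q_n=\frac1{n'}\sum_{i=1}^{n'}\delta_{Y_{2i-\alpha_i}}.$$
Set $\hat\beta_{j,k}=Q_n\psi_{j,k}$ and
$$t_n=\sqrt{\frac{\ln n}{n}},\qquad \tau=\frac1{\sqrt{n\ln n}},\qquad \rho(x)^2=\sum_k\min(x_k^2,\tau|x_k|).$$

On each layer we remove the small coefficients and also cap the large ones. Let $x$ be the restriction of $\hat\beta_j$ to the layer, and let $\kappa$ be a large constant. If $\rho(x)\le2\kappa/\sqrt n$, put $\tilde\beta_{j,k}=0$ on the layer. Otherwise define $a,b>0$, and then $\tilde\beta_{j,k}$, by
$$\rho(|x|\wedge a)=\rho\big((|x|-b)_+\big)=\frac{2\kappa}{\sqrt n},\qquad \tilde\beta_{j,k}=\operatorname{sgn}(x_k)\big((|x_k|\wedge b)-a\big)_+. \tag{4}$$
With $2^{j_0}\sim n^{1/(2\nu+2d)}$ and $2^{j_1}\sim n^{1/(d+1)}$, let
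$$\hat h^{\rm lin}=\sum_{j\le j_0}\Psi_j\hat\beta_j,\qquad \hat h^{\rm non}=\sum_{j\le j_1}\Psi_j\tilde\beta_j.$$
From any $\hat h$ we obtain $\hat f$ by dividing by the point of $[1/\omega_1,1/\omega_0]$ nearest to $\int\hat h$. This defines $\hat f^{\rm lin}$ and $\hat f^{\rm non}$. The latter does not depend on $s,r,q,H$.

Our first theorem is not tied to density estimation. For a model $\mathcal P\subset\mathcal M$ and a loss function, let $R_n$ be the minimax risk over all NA samples of size $n$ from some $P\in\mathcal P$. Let $R^*(\sigma)$ be the minimax risk when one observes instead an arbitrary $\sigma$-concentrated $Q$ with mean $P\in\mathcal P$. Randomized procedures are allowed throughout.

**Theorem 1** *For $0<\eta<1/2$ there is $c_\eta>0$, depending only on $\eta$, such that the following statements hold.*

(i) *For every NA sample from $P$, the measure $Q_n$ has mean $P$ and is $2/\sqrt n$-concentrated.*

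(ii) *A single Markov kernel from $\mathcal M$ to $S^n$ turns every $c_\eta/\sqrt n$-concentrated $Q$, with any mean $P$, into an exchangeable NA sample from $P^\eta:=(1-2\eta)P+\eta\delta_{\mathbf 0}+\eta\delta_{\mathbf 1}$.*

(iii) *If every $P\in\mathcal P$ gives mass at least $4\eta$ to each of $\mathbf 0$ and $\mathbf 1$, then for every loss with values in $[0,1]$,*
$$R^*(c_\eta/\sqrt n)-e^{-n}\le R_n\le R^*(2/\sqrt n). \tag{5}$$

We return to model (1). Fix $1\le v<\infty$, $1\le p\le\infty$ and $y\in(0,1)^d$, and put
$$\mathcal R_y(\hat f)=\sup\big(\mathbb E|\hat f(y)-f(y)|^v\big)^{1/v},\qquad \mathcal R_p(\hat f)=\sup\big(\mathbb E\|\hat f-f\|_p^v\big)^{1/v}.$$
The suprema run over all $f\in\mathcal F$ and all NA samples satisfying (1). Define
$$c_1=s+\frac{d+1}2,\qquad c_2=s+d-\frac{d-1}r,\qquad c_3=s+d-\frac dr,$$
$$\gamma_1=\frac s{c_1},\qquad \gamma_2=\frac{s-(d-1)(\frac1r-\frac1p)}{c_2},\qquad \gamma_3=\frac{s-d(\frac1r-\frac1p)}{c_3},$$
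$$p_1=\frac{2s+d+1}{s+(d+1)/r}<p_2=\frac{r(s+d)}d.$$
*Zone 1* is $p<p_1$, *zone 2* is $p_1<p<p_2$, and *zone 3* is $p>p_2$ or $p=\infty$. The $\gamma_i$ are affine in $1/p$, with slopes nondecreasing in $i$. Moreover, $\gamma_1=\gamma_2$ at $p_1$ and $\gamma_2=\gamma_3$ at $p_2$. Hence $\gamma:=\min_i\gamma_i\in(0,1)$ equals $\gamma_i$ in zone $i$.

**Theorem 2** *As $n\to\infty$,*
$$\inf_{\hat f}\mathcal R_y(\hat f)\sim\mathcal R_y(\hat f^{\rm lin})\sim n^{-\frac{\nu}{2\nu+2d}}, \tag{6}$$
$$\inf_{\hat f}\mathcal R_p(\hat f)\sim\begin{cases}n^{-\gamma_1/2}&\text{in zone 1},\\ n^{-\gamma_2/2}&\text{in zone 2},\\ (\ln n/n)^{\gamma_3/2}&\text{in zone 3}.\end{cases} \tag{7}$$

**Theorem 3** *Let $\kappa$ be large enough, depending only on $d,m,v,\omega_0,\omega_1$. Then*
$$\mathcal R_y(\hat f^{\rm non})\lesssim t_n^{\nu/(\nu+d)},\qquad \mathcal R_p(\hat f^{\rm non})\lesssim\begin{cases}t_n^{\gamma}&\text{in every zone},\\ n^{-\gamma_1/2}&\text{in zone 1 if }d\ge2.\end{cases} \tag{8}$$
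*Conversely, suppose that for some $\delta>0$ an estimator satisfies $\mathbb E\|\hat f-f_0\|_p\lesssim n^{-\gamma_2/2-\delta}$ for all NA samples with $f=f_0$. Then*
$$\mathcal R_p(\hat f)\gtrsim t_n^{\gamma_2}. \tag{9}$$
*The same holds for the loss at $y$, with $\nu/(\nu+d)$ in place of $\gamma_2$.*

*Remark 1* For independent data, the pointwise rate is $n^{-\nu/(2\nu+d)}$ and the rate for small $p$ is $n^{-s/(2s+d)}$. Negative association therefore doubles the dimension locally and adds one dimension globally. Zone 2 has no counterpart for independent data. Its least favourable perturbations lie along an increasing curve, and for $d\ge2$ it appears even on Hölder balls. For $d=1$ zones 1 and 2 merge, and (6) matches the rate of Liu and Gao [15] for an arbitrary contamination of proportion $n^{-1/2}$.

*Remark 2* For $d=1$, (6) contradicts Theorem 1 of [12], which gives the rate $n^{-\nu/(2\nu+1)}$. The gap is in inequality (12) of that paper. The wavelet is written there as a difference of nonnegative nondecreasing functions, and these are bounded as if they were localized. They do not decay at $+\infty$, so the second moment in question is in general of order $2^j$, not 1.

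*Remark 3* An estimator that is optimal, even up to logarithms, on a smoother ball containing $f_0$ satisfies the hypothesis of (9) whenever $\gamma=\gamma_2$. The same is true at $y$. Together with (7), this shows that an adaptive estimator can avoid none of the logarithms left in (8).

*Remark 4* For finite $p\in\{p_1,p_2\}$ our proofs give the rate $n^{-\gamma/2}$ only up to a power of $\ln n$. Our least favourable samples depend on $n$. We make no claim about a fixed stationary sequence or about models with further conditions on the joint law.

## 2 Auxiliary lemmas

The first three lemmas concern negative association alone. Throughout, $G$ denotes a standard normal variable. We use two classical facts [4].

- A function of independent variables with bounded differences $b_i$ is $\frac12(\sum b_i^2)^{1/2}$-sub-Gaussian.
- An $L$-Lipschitz function of a standard Gaussian vector is $L$-sub-Gaussian.

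**Lemma 2.1** *For an NA sample, $Q_n$ is $2/\sqrt n$-concentrated.*

*Proof* Let $\Lambda$ be regular, and write $Z(Y,\alpha)=\Lambda(Q_n)-\mathbb E\Lambda(Q_n)$. This is bounded and increasing in $Y$, and changing one $\alpha_i$ changes it by at most $1/n'$. Put $\bar Z(Y)=\mathbb E_\alpha Z(Y,\alpha)$ and $M(\lambda)=\mathbb Ee^{\lambda\bar Z(Y)}$.

For fixed $\alpha$, the variables $Z(Y,\alpha)$ and $Z(Y,1-\alpha)$ depend on disjoint sets of observations. Let $Y'$ be an independent copy of $Y$. We apply in turn Jensen's inequality, negative association, and the bounded differences inequality in $\alpha$ with $b_i=2/n'$:
$$M(2\lambda)\le\mathbb Ee^{\lambda Z(Y,\alpha)+\lambda Z(Y,1-\alpha)}\le\mathbb Ee^{\lambda Z(Y,\alpha)+\lambda Z(Y',1-\alpha)}\le e^{\lambda^2/(2n')}M(\lambda)^2.$$
The middle step holds for either sign of $\lambda$, since the two exponential factors are monotone in the same direction.

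We now iterate, as Aida and Stroock [1] did for the Poincaré inequality:
$$\ln M(\lambda)\le2^k\ln M(2^{-k}\lambda)+\frac{\lambda^2}{8n'}\sum_{i<k}2^{-i}.$$
The first term tends to 0 because $\bar Z$ is bounded and centred. So $\ln M(\lambda)\le\lambda^2/(4n')$. One more use of bounded differences gives $\ln\mathbb Ee^{\lambda Z}\le3\lambda^2/(8n')\le2\lambda^2/n$. □

**Lemma 2.2** *There is an absolute constant $\sigma_0>0$ with the following property. If $(a,b)$ is independent of $G$, and $a$ and $b$ are $\sigma_0$-sub-Gaussian, then the events $A=\{G>a\}$ and $B=\{G>b\}$ satisfy $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$.*

*Proof* Write $\pi(x)=\mathbb P(G>x)$. Choose $x_0>0$ such that $\frac12\pi(x+1)\ge e^{-0.6x^2}$ for $x\ge x_0$, and let $\sigma_0=\min(1/10,\pi(x_0)^2/2)$.

Put $x=\mathbb Ea$ and $z=\mathbb Eb$. The covariance of $1_A$ and $1_B$ is unchanged if we swap $a$ and $b$, or change both signs. So we may assume $x\ge|z|$. By Chebyshev's inequality, $|a-x|\le1$ and $|b-z|\le1$ hold together with probability at least $1/2$. Hence
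$$\min\{\mathbb P(A\cap B),\mathbb P(B^c)\}\ge\tfrac12\pi(x+1).$$

• Let $x\ge x_0$ and $z\ge x/2$. Chernoff's bound gives
$$\mathbb P(A)\mathbb P(B)\le e^{-(x^2+z^2)/2.02}\le e^{-0.6x^2}\le\mathbb P(A\cap B).$$

• Let $x\ge x_0$ and $z<x/2$. Since $b-a$ is $2\sigma_0$-sub-Gaussian with mean below $-x/2$,
$$\mathbb P(A\cap B^c)\le\mathbb P(b>a)\le e^{-x^2/(32\sigma_0^2)}\le e^{-1.2x^2}\le\mathbb P(A)\mathbb P(B^c).$$
This is equivalent to the claim.

• Let $x<x_0$. The indicators of $\{G>x\}$ and $\{G>z\}$ have covariance $\pi(x)(1-\pi(z))\ge\pi(x_0)^2$. Also $\mathbb P(A\triangle\{G>x\})\le\mathbb E|a-x|\le\sigma_0$, and likewise for $B$. So passing to $A$ and $B$ lowers the covariance by at most $2\sigma_0\le\pi(x_0)^2$. □

Negatively correlated Gaussian variables are NA [13]. The next construction uses such variables to offset the positive dependence created by a common random measure.

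Let $U=(U_1,\dots,U_n)$ be centred Gaussian, independent of $Q$, with $\operatorname{Cov}(U_i,U_k)=1_{\{i=k\}}-1/(2n)$. Put $F(u)=1/(1+e^{-u})$ and define $t>0$ by $\mathbb EF(U_1-t)=\eta$. Since $F(u)\le e^u$, we have $t\le t_\eta:=1/2+\ln(1/\eta)$. Given $U$ and $Q$, draw the $Y_i$ independently from $\Pi(U_i,Q)$, where
$$\Pi(u,Q)=\big(1-F(u+t)\big)\delta_{\mathbf 0}+\big(F(u+t)-F(u-t)\big)Q+F(u-t)\delta_{\mathbf 1}. \tag{10}$$
This sample is exchangeable and has marginal law $(\mathbb EQ)^\eta$. Let $L=2t_\eta e^{2t_\eta}$.

**Lemma 2.3** *If $Q$ is $\sigma_0/(L\sqrt{2n})$-concentrated, then the sample defined by (10) is NA.*

*Proof* Let $\phi$ be increasing with $\phi(\mathbf 0)=0$ and $\phi(\mathbf 1)=1$. Then $\Pi(u,Q)\phi=k(u,Q\phi)$, where $k(u,x)=(1-x)F(u-t)+xF(u+t)$. Since $|(\ln F')'|\le1$, we have for $0\le x\le1$
$$0\le\partial_xk\le2te^{2t}\min\{F'(u-t),F'(u+t)\}\le L\,\partial_uk.$$
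After an affine change of $\phi$, it follows that for every increasing $\phi$,
$$\Pi(u',Q')\phi\ge\Pi(u,Q)\phi\qquad\text{whenever }u'\ge u+L\,D(Q,Q'). \tag{11}$$

Fix disjoint $I,J$ and increasing $\phi_1,\phi_2$, which we may take with values in $[0,1]$. Comparing covariances, we can realize
$$U_i=U_i'+\frac G{\sqrt{2n}}\quad(i\in I),\qquad U_i=U_i'-\frac G{\sqrt{2n}}\quad(i\in J).$$
Here $G,U_I',U_J',Q$ are independent, and $U'_I,U'_J$ are centred Gaussian with covariances $1_{\{i=k\}}-1/n$. Condition on $U_I'$ and $U_J'$, and put
$$F_1(x,Q)=\int\phi_1\,d\bigotimes_{i\in I}\Pi\Big(U_i'+\frac x{\sqrt{2n}},Q\Big).$$
Define $F_2$ in the same way from $\phi_2$ and $J$.

The function $F_1$ is continuous in $x$. Applying (11) to one factor at a time gives $F_1(x',Q')\ge F_1(x,Q)$ whenever $x'\ge x+L\sqrt{2n}\,D(Q,Q')$. So for each $z_1$, the set $\{x:F_1(x,Q)>z_1\}$ is an interval $(a(Q),\infty)$, where $a$ is measurable and
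$$a(Q')\le a(Q)+L\sqrt{2n}\,D(Q,Q').$$
Either $a$ is an infinite constant, or $-a/(L\sqrt{2n})$ is regular and $a(Q)$ is $\sigma_0$-sub-Gaussian. The same holds for the endpoint $b(Q)$ of $\{x:F_2(x,Q)>z_2\}$.

By Lemma 2.2, applied to $a(Q)$ and $-b(Q)$, the indicators of $\{G>a(Q)\}$ and $\{-G>b(Q)\}$ have nonpositive covariance. This is trivially true if an endpoint is infinite. Integrating over $z_1,z_2\in[0,1]$ gives
$$\mathbb E[\phi_1\phi_2\mid U'_I,U'_J]=\mathbb E_{G,Q}\big[F_1(G,Q)F_2(-G,Q)\big]\le\mathbb E[\phi_1\mid U_I']\;\mathbb E[\phi_2\mid U_J'].$$
The last two factors are independent, so taking expectations finishes the proof. □

**Lemma 2.4** *Let $\xi$ be the restriction of $\hat\beta_j-\beta_j$ to a layer. Then $\mathbb E\|\xi\|_2^u\lesssim n^{-u/2}$ for each $1\le u<\infty$. For each $\lambda>0$ and all large enough $\kappa$, independently of $n$ and the layer, $\mathbb P\{\rho(\xi)>\kappa/\sqrt n\}\le n^{-\lambda}$.*

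*Proof* Let the layer be $A=A_{j,l}$. For $x\in S$, let $2^{-j-1}z(x)$ be the lower corner of the dyadic cube of side $2^{-j-1}$ containing $x$. The function
$$\vartheta(x)=1-4l+\sum_{i=1}^d\big(2^{j+1}x_i+z_i(x)\big)$$
is increasing, and it lies in $[1,3d+1]$ on the cubes of the layer. Put $\Phi=C\min(\vartheta_+,3d+2)$. For a large constant $C$,
$$\sum_{k\in A}|\psi_{j,k}(x')-\psi_{j,k}(x)|\le\Phi(x')-\Phi(x)\qquad(x\le x'). \tag{12}$$
Indeed, we may assume that one of the two points lies in a cube of the layer. If $z(x)=z(x')$, then (12) follows from the gradient bound in (2). Otherwise $\vartheta(x')\ge\vartheta(x)+1$, so the right side is at least $C$, while the left side is bounded.

By (12), for any signs $a_k$ the function $\phi_a=\Phi+\sum_{k\in A}a_k\psi_{j,k}$ is increasing, with oscillation at most $C'=2C(3d+2)$. Let $F:\mathbb R^A\to\mathbb R$ be 1-Lipschitz for the $\ell^1$ norm, and put
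$$\Lambda(Q)=F\big((Q\psi_{j,k}-\beta_{j,k})_{k\in A}\big)+Q\Phi.$$
Then $\Lambda(Q)-\Lambda(Q')\le\max_a(Q-Q')\phi_a\le C'D(Q,Q')$. Applying Lemma 2.1 to $\Lambda$ and to $Q\mapsto Q\Phi$, we see that $F(\xi)$ is $O(n^{-1/2})$-sub-Gaussian.

Take first $F(x)=\sum a_kx_k$ and average the variance over all signs. This gives $\mathbb E\|\xi\|_2^2\lesssim1/n$. Taking next $F=\|\cdot\|_2$ gives all the moments. Finally, $\rho^2/(2\tau)$ is 1-Lipschitz for the $\ell^1$ norm and $\rho\le\|\cdot\|_2$, so
$$\mathbb P\{\rho(\xi)^2>C''/n+2\tau w\}\le e^{-cnw^2}\qquad(w>0).$$
Choose $w=t_n\sqrt{\lambda/c}$ and note that $\tau t_n=1/n$. □

The next lemma plays the role of the uniform shrinkage property of soft thresholding in [9].

**Lemma 2.5** *Let $\varepsilon=\kappa/\sqrt n$. Suppose that $x=\beta+\xi$ on a layer, with $\rho(\xi)\le\varepsilon$. Then $e=\tilde\beta-\beta$ satisfies $\rho(e)\le5\varepsilon$ and $\|e\|_r\le3\|\beta\|_r$ for all $1\le r\le\infty$.*

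*Proof* Let $\varphi(t)=\min(t^2,\tau t)$. Since $\sqrt\varphi$ is increasing, concave and zero at 0, the function $\rho$ is subadditive and increases with each $|x_k|$. If $\rho(x)\le2\varepsilon$, then $e=-\beta$ and both claims follow. Otherwise $|x-\tilde\beta|\le(|x|\wedge a)+(|x|-b)_+$, so (4) gives $\rho(e)\le5\varepsilon$.

For the second claim we may assume $a<b$, since otherwise $\tilde\beta=0$. By passing to the limit we may also assume $r<\infty$. We have $|\tilde\beta|\le|\beta|+z$ with $z=((|\xi|\wedge b)-a)_+$, so it suffices to prove $\|z\|_r\le\|\beta\|_r$. Put
$$w(t)=t^r/\varphi(t)=\max(t^{r-2},t^{r-1}/\tau).$$
Then
$$\|z\|_r^r\le\sum_{|\xi_k|>a}(|\xi_k|\wedge b)^r\le\varepsilon^2\max_{[a,b]}w.$$
By (4) and subadditivity, $\rho(|\beta|\wedge a)\ge\varepsilon$ and $\rho((|\beta|-b)_+)\ge\varepsilon$. As $\ln w$ is convex in $\ln t$, the maximum above is attained at an endpoint.

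If it is attained at $a$, then $w\ge w(a)$ on $(0,a]$, and $\|\beta\|_r^r\ge\sum_k(|\beta_k|\wedge a)^r\ge w(a)\varepsilon^2$.

If it is attained at $b$, then $w\ge w(b)$ on $[b,\infty)$, and $\|\beta\|_r^r\ge w(b)\sum_{|\beta_k|>b}\varphi(|\beta_k|)\ge w(b)\varepsilon^2$. □

**Lemma 2.6** *Let $p$ lie in one of the three zones, and let $0<\varepsilon<1$. There are $u_j\in[2,\infty]$ and $b_j>0$ with $\sum_{j\ge0}b_j\lesssim\varepsilon^\gamma$ such that, for every vector $x$ at level $j$ and every $Z>0$,*
$$|x|_r\le Z2^{-js}\ \text{ and }\ \|x\|_{u_j}\le Z\varepsilon2^{j/u_j}\quad\Longrightarrow\quad|x|_p\le Zb_j.$$
*The $u_j$ take at most two values, which do not depend on $\varepsilon$ and are finite in zones 1 and 2. In zone 1 with $d\ge2$, the statement also holds with a constant $u_j\in(1,2)$ and some exponent $\gamma'>\gamma_1$ in place of $\gamma$.*

*Proof* Take $Z=1$, and write $N=2^j$ and $u=u_j$. For $0<\theta<1$ put $1/\bar p=\theta/u+(1-\theta)/r$. Hölder's inequality and (3) give
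$$|x|_p\lesssim N^{d(1/\bar p-1/p)_+}\big(\varepsilon N^{d-(d-1)/u}\big)^\theta N^{-s(1-\theta)}. \tag{13}$$
With $\theta=\gamma$, we have $\bar p=p$ when $(p,u)=(p_1,2)$ and when $(p,u)=(p_2,\infty)$. So for $\theta$ near $\gamma$ we can choose $u$ as follows.

- In zone 1, take $u=2$. Then $\bar p\ge p$.
- In zone 2, take $u\in(2,\infty)$ with $\bar p=p$. This is possible because $0<1/p-(1-\gamma_2)/r<\gamma_2/2$ there, all terms being affine in $1/p$.
- In zone 3, take $u=\infty$. Then $\bar p\le p$.

In zone $i$, the right side of (13) now equals $\varepsilon^\gamma(\varepsilon N^{c_i})^{\theta-\gamma}$. Fix a small $\delta>0$. Take $\theta=\gamma+\delta$ if $\varepsilon N^{c_i}\le1$, and $\theta=\gamma-\delta$ otherwise. The sum over $j$ consists of two geometric series and is $O(\varepsilon^\gamma)$.

For the last statement, take $u<2$ close to 2. Then $c'=s+d-(d-1)/u<c_1$, and $\gamma'=s/c'$ is slightly larger than $\gamma_1$. We still have $\bar p\ge p$ for $\theta$ near $\gamma'$, so the same argument applies with $c'$ and $\gamma'$. □

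The last lemma reduces the lower bounds to Gaussian shift problems. Fix $S_0=[a_0,1-a_0]^d$, with $a_0>0$, containing $y$ in its interior. For $T\ge1$, let $[x]_T$ be $x$ clipped to $[-T,T]$, and put $m_T(z)=\mathbb E[z+G]_T$. The function $m_T$ is odd, and $T/2\le m_T(T)\le T$.

**Lemma 2.7** *There is $c>0$ with the following property. Let $\chi_1,\dots,\chi_K$ have disjoint supports in $S_0$ and satisfy, for all increasing $\phi:S\to[0,1]$,*
$$\int\chi_k\omega=0,\qquad T\|\chi_k\|_\infty\le c,\qquad \sum_k\Big(\int\phi\chi_k\omega\Big)^2\le\frac cn. \tag{14}$$
*Then a single Markov kernel turns $X\sim\mathcal N(z,I_K)$, for every $z\in\mathbb R^K$, into an NA sample satisfying (1) with the density $f_z$ proportional to $f_0+\sum_km_T(z_k)\chi_k$.*

*Proof* Let $g_0=\omega f_0/\mu_0$, where $\mu_0=\int\omega f_0$. Let $P_-,P_0,P_+$ be uniform on $[a_0/2,a_0]^d$, $S_0$ and $[1-a_0,1-a_0/2]^d$, respectively. We identify measures with their densities. For a small fixed $\lambda>0$ there is $R\in\mathcal M$ with
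$$g_0=\lambda(P_-+P_0+P_+)+(1-3\lambda)R.$$
For small $c$,
$$Q_x=P_0+(\lambda\mu_0)^{-1}\omega\sum_k[x_k]_T\chi_k$$
is a probability measure on $S_0$. By (14), $D(Q_x,Q_{x'})\le(\lambda\mu_0)^{-1}\sqrt{c/n}\,\|x-x'\|_2$. By Gaussian concentration, Lemma 2.3 applies to $Q_X$ with $\eta=1/3$ when $c$ is small.

In the resulting NA sample, replace each $\mathbf 0$ by a draw from $P_-$ and each $\mathbf 1$ by a draw from $P_+$. Then replace each observation, with probability $1-3\lambda$, by a draw from $R$. All these choices are independent.

These operations are independent random increasing maps. (To define the first on all of $S$, project points other than $\mathbf 0,\mathbf 1$ onto $S_0$.) Such maps preserve negative association: given the old sample, increasing functions of disjoint groups of new observations are independent, and their conditional means are increasing. The final marginal density is $\omega(f_0+\sum_km_T(z_k)\chi_k)/\mu_0$. □

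## 3 Proofs of theorems

*Proof of Theorem 1* Parts (i) and (ii) are Lemmas 2.1 and 2.3, and (i) gives the upper bound in (5).

For the lower bound, note that $\eta\le1/8$. Write $M_0(Q)=Q\{\mathbf 0\}$ and $M_1(Q)=Q\{\mathbf 1\}$, and put
$$\Gamma(Q)=\frac{Q-x_0\delta_{\mathbf 0}-x_1\delta_{\mathbf 1}}{1-x_0-x_1},\qquad x_i=M_i(Q)\wedge\eta.$$
Then $\Gamma(Q)^\eta=Q$ if both corner masses are at least $\eta$. With $\Delta_i=M_i(Q)-M_i(Q')$ and an absolute constant $C$,
$$D(\Gamma Q,\Gamma Q')\le C\big(D(Q,Q')+|\Delta_0|+|\Delta_1|\big)\le C\big(5D(Q,Q')+\Delta_0-\Delta_1\big).$$
The second step holds because $M_1$ and $-M_0$ are regular. Thus $(\Lambda\circ\Gamma+CM_1-CM_0)/(5C)$ is regular whenever $\Lambda$ is. Hence $\Gamma(Q)$ is $7C\sigma$-concentrated if $Q$ is $\sigma$-concentrated.

Let such a $Q$ have mean $P\in\mathcal P$. The event $E=\{M_0(Q)\wedge M_1(Q)\ge2\eta\}$ satisfies $\pi:=\mathbb P(E^c)\le2e^{-2\eta^2/\sigma^2}$. For small $\sigma$, let $Q^*$ have the law
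$$(1-2\pi)\operatorname{Law}(Q\mid E)+2\pi\delta_R,\qquad R=\tfrac12\big(\mathbb E[Q\mid E]+\mathbb E[Q\mid E^c]\big),$$
with $Q^*=Q$ if $\pi=0$. Then $Q^*$ has mean $P$, its corner masses are at least $\eta$, and its law is within $2\pi$ of that of $Q$ in total variation.

A regular $\Lambda$ has oscillation at most 1. Therefore
$$\mathbb P\{|\Lambda(\Gamma Q^*)-\mathbb E\Lambda(\Gamma Q)|>x\}\le2e^{-x^2/(98C^2\sigma^2)}+4e^{-2\eta^2x^2/\sigma^2}\qquad(x>0),$$
and $\Gamma(Q^*)$ is $O(\sigma/\eta)$-concentrated.

Take $\sigma=c_\eta/\sqrt n$ with $c_\eta$ small. The kernel (10) turns $\Gamma(Q^*)$ into an NA sample from $(\mathbb E\Gamma(Q^*))^\eta=P$. Applied to $\Gamma(Q)$, it gives a sample whose law is within $2\pi\le e^{-n}$ of that one. So every procedure for NA samples yields a procedure based on $Q$ whose maximal risk is larger by at most $e^{-n}$. □

*Proof of the upper bounds in (6), (7) and (8)* Since $h$ is bounded and $\int h=1/\mu\in[1/\omega_1,1/\omega_0]$, we have
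$$|\hat f-f|\lesssim|\hat h-h|+\|\hat h-h\|_1.$$
It therefore suffices to bound the error of $\hat h$.

Put $s'=s-d(1/r-1/p)_+$. Then $\gamma\le2s'/(d+1)$, as we see from $\gamma_3$ if $p\ge r$ and from $\gamma_1$ if $p<r$. By (3) and Lemma 1.1,
$$\sum_{j>j_1}\|\Psi_j\beta_j\|_p\lesssim2^{-j_1s'}\lesssim n^{-\gamma/2}. \tag{15}$$

• *The linear estimator.* At any point, a bounded number of wavelets of each level are nonzero. By Lemmas 1.1 and 2.4, uniformly in $x\in S$,
$$\big(\mathbb E|\hat h^{\rm lin}(x)-h(x)|^v\big)^{1/v}\lesssim2^{j_0d}n^{-1/2}+2^{-j_0\nu}\sim n^{-\frac\nu{2\nu+2d}}.$$
Minkowski's inequality gives the same bound for the $L^1$ error. This proves the upper bound in (6).

• *Zones 1 and 2 in (7).* Apply Lemma 2.6 with $\varepsilon=n^{-1/2}$. Let $\check\beta_j$ be the point of $\{x:|x|_r\le C_02^{-js}\}$ nearest to $\hat\beta_j$ in $\ell^{u_j}$, and put $\hat h=\sum_{j\le j_1}\Psi_j\check\beta_j$. The vector $\check\beta_j-\beta_j$ satisfies the hypotheses of Lemma 2.6 with
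$$Z=Z_j=2C_0+2\sqrt n\,2^{-j/u_j}\|\hat\beta_j-\beta_j\|_{u_j}.$$
There are at most $d2^j$ layers, and on each the $\ell^{u_j}$ norm is at most the $\ell^2$ norm. So by Lemma 2.4, each moment of $Z_j$ is bounded uniformly in $j$ and $n$. By Minkowski's inequality and (15), the risk is $O(\sum_jb_j+n^{-\gamma/2})=O(n^{-\gamma/2})$.

• *The nonlinear estimator.* There are $O(n)$ layers in all, and $\|\hat h^{\rm non}\|_\infty\lesssim2^{j_1d}\lesssim n$. Take $\lambda=2v+1$ in Lemma 2.4. The event that $\rho(\xi)>\kappa/\sqrt n$ on some layer then contributes $O(1/n)$ to the risk.

Outside this event, Lemma 2.5 shows that $e_j=\tilde\beta_j-\beta_j$ satisfies $|e_j|_r\lesssim2^{-js}$, and that $\rho(e_j)\lesssim n^{-1/2}$ on each layer. Write $e_j=e_j'+e_j''$, where $e_j'$ keeps the entries of modulus at most $\tau$. On each layer, $e'_j$ has $\ell^2$ norm $O(n^{-1/2})$, and $e''_j$ has $\ell^1$ norm $O(1/(n\tau))=O(t_n)$. Hence
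$$\|e_j'\|_u\lesssim n^{-1/2}2^{j/u}\quad(u\ge2),\qquad \|e_j''\|_u\lesssim t_n2^{j/u}\quad(u\ge1).$$
Lemma 2.6 gives $\sum_j|e_j'|_p\lesssim n^{-\gamma/2}$ and $\sum_j|e_j''|_p\lesssim t_n^\gamma$. In zone 1 with $d\ge2$, its last statement improves the second bound to $t_n^{\gamma'}=o(n^{-\gamma_1/2})$.

With (15), this proves the $L^p$ bounds in (8) and the upper bound in zone 3 of (7). The case $p=\infty$ gives the bound at $y$. For finite $p\in\{p_1,p_2\}$, (13) with $\theta=\gamma$ bounds each of the $O(\ln n)$ levels by $O(t_n^\gamma)$, which gives the upper bound in Remark 4. □

*Proof of the lower bounds in (6), (7) and (9)* Divide $S_0$ into $N^d$ equal cubes. In the $k$th cube place three disjoint rescaled copies of a fixed smooth nonnegative bump. Some linear combination $\zeta_k$ of them satisfies
$$\int\zeta_k=\int\zeta_k\omega=0,\qquad\|\zeta_k\|_\infty=1,\qquad\|\zeta_k\|_p\sim N^{-d/p}.$$
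A sum $\zeta$ of $K$ of these functions, with arbitrary signs, has $w_m(\zeta,t)_r\lesssim K^{1/r}N^{-d/r}\min(1,(Nt)^m)$. Therefore
$$\|\zeta\|_{B^s_{r,q}}\lesssim K^{1/r}N^{s-d/r}. \tag{16}$$

Group the cubes into at most $dN^{d-1}$ diagonals parallel to $(1,\dots,1)$. Along a diagonal, every point of one cube lies below every point of the next. So the oscillations of an increasing $\phi:S\to[0,1]$ on these cubes add up to at most 1. Since $\int\zeta_k\omega=0$,
$$\sum_{k\text{ on one diagonal}}\Big|\int\phi\zeta_k\omega\Big|\lesssim N^{-d}. \tag{17}$$

Below, $c'$ is a small constant and $n$ is large. In each case, (16) shows that the chosen densities $f_z$ lie in $\mathcal F$, and (17) gives the last condition of (14). The middle condition of (14) holds because $s>0$ and $c_2,c_3>d$. By Lemma 2.7, we may then regard any estimator as a randomized function of $X\sim\mathcal N(z,I_K)$.

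• *All cubes.* Take $N^{c_1}\sim\sqrt n$, $T=1$, and $\chi_k=c'N^{-s}\zeta_k$ for all $N^d$ cubes. By (17), the sum in (14) is $O(c'^2N^{-2s-d-1})=O(c'^2/n)$.

Let $z$ be uniform on $\{-1,1\}^{N^d}$. Guess $z_k$ by choosing the candidate density that is closer to $\hat f$ in $L^1$ on the $k$th cube. Every guess is wrong with probability at least $\mathbb P(G>1)$, and a wrong guess forces an $L^1$ error $\gtrsim N^{-s-d}$ on that cube. Hence $\mathcal R_p(\hat f)\gtrsim N^{-s}\sim n^{-\gamma_1/2}$.

• *One diagonal.* Take $N^{c_2}\sim\sqrt n/T$ and the single function $\chi=c'n^{-1/2}N^d\sum_k\zeta_k$, summed over the $N$ cubes of the main diagonal. For $z=0$ and $z=T$ we obtain two densities at distance
$$\Delta=\|f_T-f_0\|_p\sim\frac T{\sqrt n}N^{d-(d-1)/p}\sim\Big(\frac T{\sqrt n}\Big)^{\gamma_2}.$$
Let $T=1$. Every test of $\mathcal N(0,1)$ against $\mathcal N(1,1)$ has an error probability of at least $\mathbb P(G>1/2)$. Hence $\mathcal R_p(\hat f)\gtrsim n^{-\gamma_2/2}$.

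For (9) we use the argument of Brown and Low [5], with $T^2=(\delta/2)\ln n$. Let $B=\{\|\hat f-f_0\|_p\ge\Delta/2\}$. The hypothesis and Markov's inequality give $\mathbb P_{z=0}(B)\lesssim n^{-\delta}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_{z=T}(B)\le\big(e^{T^2}\mathbb P_{z=0}(B)\big)^{1/2}\to0.$$
Outside $B$ we have $\|\hat f-f_T\|_p\ge\Delta/2\sim t_n^{\gamma_2}$. This proves (9).

• *One cube at an unknown place.* Take $T^2=(\ln n)/(16c_3)$ and $N^{c_3}\sim\sqrt n/T$. Let $\chi_k=c'n^{-1/2}N^d\zeta_k$ for the $N$ cubes of the main diagonal, and let $z$ range over $T$ times the $N$ coordinate vectors. The corresponding densities have mutual $L^p$ distances of order
$$\frac T{\sqrt n}N^{d-d/p}\sim t_n^{\gamma_3}.$$
The Gaussian laws have mutual Kullback–Leibler divergence $T^2\le\frac14\ln N$. By Fano's inequality [3], every rule for identifying $z$ has average error probability at least $1-(T^2+\ln2)/\ln N\ge1/2$. Hence $\mathcal R_p(\hat f)\gtrsim t_n^{\gamma_3}$. This completes the proof of (7).

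• *One cube at $y$.* Take two disjoint copies of the bump in $S_0$, of width of order $1/N$, one of them with its maximum at $y$. Since $\omega_0\le\omega\le\omega_1$, some combination $\zeta$ of them with bounded coefficients has $\zeta(y)=1$ and $\int\zeta\omega=0$. It satisfies (16) with $K=1$, and $|\int\phi\zeta\omega|\lesssim N^{-d}$.

Put $\chi=c'n^{-1/2}N^d\zeta$ with $N^{c_3}\sim\sqrt n/T$. The normalizing constant of $f_T$ is $1+O(N^{-\nu-d})$. So $f_T\in\mathcal F$ and
$$|f_T(y)-f_0(y)|\sim N^{-\nu}\sim(T/\sqrt n)^{\nu/(\nu+d)}.$$
The two testing arguments used for one diagonal now give the lower bound in (6) and the pointwise version of (9). □
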